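# The sharp rate of the LASSO in a generic basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lecué and Shang determined the estimation error of the LASSO for diagonal covariance and found that, unlike ridge regression, it does not saturate. We ask what happens to the same regression problem when the $\ell_1$ norm is taken in a uniformly random orthonormal basis. For any spectrum and any signal, we determine the error of the optimally tuned LASSO up to absolute constants, provided the rate lies between $\sigma_\xi^2(\log\log p)^2/N$ and $\sigma_\xi^2/\log^2p$. In most bases the LASSO does not beat ridge regression by more than a constant, and it saturates earlier, at source order one.

## 1 Introduction

Fix integers $p\ge N\ge16$, a matrix $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with positive entries, a vector $\theta\in\mathbb R^p\setminus\{0\}$ and a noise level $\sigma_\xi>0$. To each $U\in O(p)$ we attach the covariance and signal
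$$\Sigma=U^\top\Lambda U,\qquad \beta^\star=U^\top\theta .$$
We observe $y=\mathbb X\beta^\star+\xi$, where $\mathbb X$ has $N$ independent $\mathcal N(0,\Sigma)$ rows and $\xi\sim\mathcal N(0,\sigma_\xi^2I_N)$ is independent of $\mathbb X$. Write $\mathbb P_U$ for the law of the data and $|\cdot|$ for the Euclidean norm. The LASSO and its estimation error are
$$\hat\beta_\lambda\in\operatorname*{argmin}_\beta\Big(\frac1{2N}|y-\mathbb X\beta|^2+\lambda\|\beta\|_1\Big),\qquad \mathcal E_\lambda=|\Sigma^{1/2}(\hat\beta_\lambda-\beta^\star)|^2,$$
and $\hat\beta_0$ is basis pursuit. The letters $c,C$ denote positive absolute constants that may change from line to line.

Changing $U$ alters neither the eigenvalues, nor the source condition, nor the error of any spectral method. It affects only the $\ell_1$ norm. For $U=I$, Lecué and Shang [LS26] obtain an instance-optimal rate for $\mathcal E_\lambda$. Their Example 1 concludes that the LASSO attains the minimax rate under source conditions of every order $s$, whereas ridge regression stops improving at $s=2$.

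*Is this a property of the LASSO, or of the eigenbasis? What is the instance-optimal rate in a typical basis?*

### 1.1 Main results

For $t>0$ let
$$M_t=\Lambda(\Lambda+tI)^{-1},\qquad q(t)=\operatorname{Tr}M_t,\qquad L(t)=\log\frac{ep}{q(t)},$$
and define
$$\mathrm{BIAS}(t)=\sum_{j=1}^p\theta_j^2\min\Big\{\sigma_j,\ \frac{t^2}{\sigma_j}+\frac{t}{L(t)}\Big\},\qquad \mathrm{VAR}(t)=\frac{\sigma_\xi^2}{N}\Big(\operatorname{Tr}M_t^2+\frac{q(t)}{L(t)}\Big).\tag{1}$$
Without the two terms containing $L(t)$, these are, up to constants, the usual bias and variance of ridge regression at effective parameter $t$; see [TB23].

The first function is nondecreasing and the second is decreasing. They cross at a unique point $t_\star$ (Lemma 3). Set
$$r_\star^2=\mathrm{BIAS}(t_\star)=\mathrm{VAR}(t_\star),\qquad d_\star=\frac{Nr_\star^2}{\sigma_\xi^2}.$$
Then for every $t>0$,
$$\min\{\mathrm{BIAS}(t),\mathrm{VAR}(t)\}\le r_\star^2\le\max\{\mathrm{BIAS}(t),\mathrm{VAR}(t)\}.\tag{2}$$
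In the next two assumptions, $C_0$ is a sufficiently large absolute constant.

**Assumption 1.** $d_\star\ge C_0(\log\log p)^2$.

**Assumption 2.** $r_\star\log p\le\sigma_\xi/C_0$.

Both concern only the size of the rate. Nothing is assumed about the decay of the spectrum, its condition number or the shape of the signal.

**Theorem 1.** *Under Assumptions 1 and 2, there is $\lambda_\star>0$, not depending on $U$, such that for all $U$ outside a set of Haar measure at most $Ce^{-c\sqrt{d_\star}}$,*
$$\mathbb P_U\{\mathcal E_{\lambda_\star}\le Cr_\star^2\}\ge1-Ce^{-cd_\star}.$$
*Ridge regression with penalty $\frac{t_\star}2|\beta|^2$ satisfies the same bound for every $U$.*

**Theorem 2.** *Under Assumption 1, for all $U$ outside a set of Haar measure at most $Ce^{-c\sqrt{d_\star}}$ and for every $\lambda\ge0$,*
$$\mathbb P_U\big\{\mathcal E_\lambda\ge c\min\{r_\star^2,\sigma_\xi^2\}\big\}\ge1-Ce^{-c\min\{d_\star,N\}}.$$

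The exceptional set in Theorem 2 does not depend on $\lambda$, so $\lambda$ may be chosen with knowledge of $U$ and $\theta$. Under the two assumptions, $r_\star^2$ is therefore the rate of the optimally tuned LASSO in most bases. In those bases ridge regression is at least as good, up to a constant, on every instance. The theorems are proved in Appendices A and B.

### 1.2 Examples

The computations are in Appendix D.

**Example 1 (polynomial decay).** Let $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1$. Let $\theta$ be the truncation of a fixed nonzero sequence with $\sum_j\sigma_j^{1-s}\theta_j^2<\infty$ for some $s>0$. Keep $\sigma_\xi$ fixed and let $N\to\infty$. Constants may depend on these fixed objects. Put
$$\tilde s=\min\{s,2\},\qquad \omega=\frac{\alpha(\tilde s-1)}{\alpha\tilde s+1}.$$
The following hold with probability tending to one, on sets of bases of measure tending to one.

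1. If $\log p\le N^{1-\varepsilon}$ for some fixed $\varepsilon>0$, then for every tuning
$$\mathcal E_\lambda\gtrsim N^{-\frac{\alpha}{\alpha+1}}(\log p)^{-\frac1{\alpha+1}}.\tag{3}$$
2. If $s>1$ and $\log p=o(N^\omega)$, then $\mathcal E_{\lambda_\star}$ has exactly the order (3).
3. If $s\le1$ and $\log p=N^{o(1)}$, then $\mathcal E_{\lambda_\star}\lesssim N^{-\alpha s/(\alpha s+1)}$, the minimax rate.

The lower bound (3) applies to every fixed signal, even a single eigenvector. For $s>1$, it shows that the LASSO cannot reach the ridge rate unless $\log p\gtrsim N^\omega$. For $s>1$ and $p$ polynomial in $N$, the rates compare as follows. The first two rows are from [LS26, Example 1].

| Estimator | Rate | Saturates at |
|---|---|---|
| LASSO, eigenbasis | $N^{-\alpha s/(\alpha s+1)}$ | no finite $s$ |
| Ridge, any basis | $N^{-\alpha\tilde s/(\alpha\tilde s+1)}$ | $s=2$ |
| LASSO, generic basis | $N^{-\alpha/(\alpha+1)}(\log N)^{-1/(\alpha+1)}$ | $s=1$ |

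**Example 2 (factor model).** Fix $m$. Let $\sigma_j=p$ for $j\le m$ and $\sigma_j=1$ for $j>m$. Let $\theta$ be supported on the first $m$ coordinates, with $|\Lambda^{1/2}\theta|=\sigma_\xi=1$, and suppose $\log p\le N^{1/3}$. Ridge regression has error $O_{\mathbb P}(1/N)$. In a generic basis the best error of the LASSO is of order $1/(\sqrt N\log p)$.

## 2 What does the LASSO do after a rotation?

### 2.1 Comparison with existing results

**Non-asymptotic theory.** The closest work is [LS26], whose formula is a sum over coordinates and requires $\Sigma$ to be diagonal. In our setting $\beta^\star$ is uniform on a sphere, hence not sparse. The classical slow rate gives only $N^{-1/2}$, up to logarithms, in Example 1. Correlation is known to improve slow rates [vdGL13, DHL17], but those improvements are upper bounds. The lower bounds of [Bel18, vdG18] are expressed through noise barriers and compatibility constants, and those of [PM24] concern specially chosen designs. To our knowledge, neither the rate (1) nor the saturation at $s=1$ has been obtained before. For the saturation of ridge regression see [BPR07, LZL23].

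**Asymptotic theory.** Fixed-point characterizations of the LASSO are available for well-conditioned $\Sigma$ [CMW23] and for right-rotationally invariant designs [GAK20, TYR26]. They concern $p$ proportional to $N$. In the rotationally invariant models the signal is also independent of the eigenbasis, which excludes source conditions. The importance of rotational invariance in comparing $\ell_1$ and $\ell_2$ penalties was stressed by Ng [Ng04].

**The logarithm.** For $\Lambda=I$, the term $q/L$ in (1) is of the order of the quantity $d_q$ of [LS26]. At $q=N$ it gives the error $\sigma_\xi^2/\log(p/N)$ of basis pursuit [WDY22, KP26]. Its counterpart $t/L$ in the bias appears to be new, and it causes the saturation.

### 2.2 Insights from the geometry of a random cube

The dual constraint of the LASSO is a ball of the norm
$$\|v\|_Q=\sqrt p\,\|U^\top v\|_\infty .$$
Let $\Phi_G$ be the standard Gaussian upper tail, and define $z_q$ by $2p\,\Phi_G(z_q)=q$, so that $z_q^2\approx2\log(p/q)$. Gluskin's theorem [Glu89] bounds $\|v\|_Q$ below by a constant multiple of $z_q|v|$ on a $q$-dimensional subspace. We need a two-sided version on ellipsoids, with relative precision $z_q^{-2}$.

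**Proposition 1.** *There is an absolute constant $K\ge1$ with the following property. Let $0\prec M\preceq I$, and put $q=\operatorname{Tr}M$, $L=\log(ep/q)$, $z=z_q$ and $\|w\|_M=|M^{-1/2}w|$. Suppose that $C\log^2L\le q\le p/C$. Let $E$ be a subspace of dimension at most two. With Haar probability at least $1-e^{-c\sqrt q}$, every unit vector $e\in E$ satisfies:*

*(i) there is $w$ with $\|w\|_M\le1/z$, $|\langle w,e\rangle|\le z^{-2}$ and $\|e+w\|_Q\le z+K/z$;*

*(ii) for all $w\in\mathbb R^p$, $\ \|e+w\|_Q\ge z|e+w|-K(\|w\|_M+1/z)$.*

Here is the heuristic behind (1). At resolution $q$ the cube acts as a Euclidean ball, so the LASSO acts as ridge regression with $q(t)=q$. Its penalty then has a value of order $t|M_t\theta|^2$.

The radius of this ball is proportional to $1/z_q$, so it depends on the resolution. By fitting half as many eigendirections, the LASSO saves a fraction of order $1/L$ of its penalty. It accepts an extra squared error of order $t|M_t\theta|^2/L$ in exchange. This error is linear in $t$ however smooth $\theta$ is, while the ridge bias can be quadratic in $t$. The proof of Theorem 2 makes this comparison of two resolutions rigorous.

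## 3 Summary and Outlook

In a generic basis, the rate of the tuned LASSO is the ridge rate with the two logarithmic corrections in (1). The LASSO remains minimax up to source order one, although the signal is dense. Its freedom from saturation in [LS26] comes from the alignment of the penalty with the eigenbasis.

Three questions remain open: the upper bound when $r_\star$ is within a factor $\log p$ of $\sigma_\xi$, the exact constants, and the rate in explicit delocalized bases such as the Fourier basis.

## Appendix A. Proof of Theorem 1

### A.1 Reduction to a sequence model

Put $\nu=\sigma_\xi/\sqrt N$, $\mu=\Lambda^{1/2}\theta$ and $\Omega(m)=\|U^\top\Lambda^{-1/2}m\|_1$. Write $\mathbb X=\mathbb G\Lambda^{1/2}U$, where $\mathbb G$ has independent standard Gaussian entries. For a finite convex function $\mathcal F$ and $g\sim\mathcal N(0,I_p)$, consider
$$\hat x\in\operatorname*{argmin}_x\Big(\frac1{2N}|\xi-\mathbb Gx|^2+\mathcal F(x)\Big),\qquad x(g)=\operatorname*{argmin}_x\Big(\frac12|x-\nu g|^2+\mathcal F(x)\Big).$$
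The map $g\mapsto x(g)$ is $\nu$-Lipschitz. When $\mathcal F=\lambda\Omega(\mu+\cdot)$ we write $\hat x_\lambda$ and $x_\lambda(g)$. The substitution $x=\Lambda^{1/2}U(\beta-\beta^\star)$ gives $\mathcal E_\lambda=|\hat x_\lambda|^2$.

**Proposition 2.** *Fix $U$ and $0<r\le c\sigma_\xi$. Each conclusion below holds with probability at least $1-Ce^{-cr^2/\nu^2}$.*

1. *If $r\ge\nu$, $\mathbb E|x(g)|^2\le r^2$ and $\nu\,\mathbb E|\langle g,x(g)\rangle|\le\sigma_\xi r$, then $|\hat x|\le Cr$.*
2. *If $\mathbb P\{\inf_{\lambda'>0}|x_{\lambda'}(g)|\ge110r\}\ge\frac12$, then for each fixed $\lambda\ge0$, $|\hat x_\lambda|\ge r$.*

Propositions 1 and 2 are proved in Appendix C.

### A.2 The dual problem

For $v\in\mathbb R^p$ and $\kappa\ge0$ set
$$\delta(v)=\nu g-\Lambda^{-1/2}v,\qquad D_\kappa(v)=\kappa\langle\theta,v\rangle-\tfrac12|\delta(v)|^2 .$$
By Moreau's decomposition, $x_\lambda(g)=\delta(\hat v)$, where $\hat v$ maximizes $D_1$ over $\{\|v\|_Q\le\sqrt p\,\lambda\}$.

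Since $M_t^{-1}=I+t\Lambda^{-1}$, the quadratic function $D_\kappa(v)-|v|^2/(2t)$ has Hessian $-M_t^{-1}/t$. Its maximizer is
$$v_t(\kappa)=tM_t(\kappa\theta+\nu\Lambda^{-1/2}g).$$
Hence, with $v_0=v_t(\kappa)$, for all $v$,
$$D_\kappa(v_0)-D_\kappa(v)=\frac1{2t}\big(\|v-v_0\|_{M_t}^2+|v_0|^2-|v|^2\big),\qquad |\delta(v)-\delta(v_0)|^2\le\frac{\|v-v_0\|_{M_t}^2}{t}.\tag{4}$$

Call $t$ *admissible* if $M_t$ satisfies the hypotheses of Proposition 1. We enlarge the constant in those hypotheses so that $z=z_{q(t)}\ge2K$ and $L(t)\le z^2\le2L(t)$. For fixed $g$, let $\mathcal U_t(g)\subset O(p)$ be the event of Proposition 1 for $M_t$ and $E=\operatorname{span}\{M_t\theta,M_t\Lambda^{-1/2}g\}$. Put $K'=2K^2+K+1$.

**Lemma 1.** *Let $t$ be admissible, $U\in\mathcal U_t(g)$ and $\kappa\ge0$. Put $v_0=v_t(\kappa)$, suppose $\rho=|v_0|>0$, and let $\Gamma=\rho^2/(tz^2)$.*

*(a) There is $\tilde v$ with $\|\tilde v\|_Q\le\rho(z+K/z)$, $\ |\delta(\tilde v)-\delta(v_0)|^2\le\Gamma$ and $D_\kappa(v_0)-D_\kappa(\tilde v)\le\frac32\Gamma$.*

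*(b) If $|u|\le z/2$ and $\|v\|_Q\le\rho(z+u/z)$, then*
$$D_\kappa(v_0)-D_\kappa(v)\ge\tfrac18|\delta(v)-\delta(v_0)|^2-(u+K')\Gamma .$$

*Proof.* Write $e=v_0/\rho$, $v=\rho(e+w)$ and $\tau=z\|w\|_{M_t}$. Then (4) reads
$$D_\kappa(v_0)-D_\kappa(v)=\frac\Gamma2\Big(\tau^2-z^2\big(|e+w|^2-1\big)\Big),\qquad|\delta(v)-\delta(v_0)|^2\le\Gamma\tau^2.$$
For (a), take $w$ from Proposition 1(i). It has $\tau\le1$ and $|e+w|^2-1\ge-2z^{-2}$.

For (b), Proposition 1(ii) gives $|e+w|\le1+\eta/z^2$, where $\eta=u+K+K\tau$. Since $|u+K|\le z$ and $K\le z/2$, we have $\eta^2/(2z^2)\le1+\tau^2/4$. Therefore
$$\frac{D_\kappa(v_0)-D_\kappa(v)}{\Gamma}\ge\frac{\tau^2}2-\eta-\frac{\eta^2}{2z^2}\ge\frac{\tau^2}4-K\tau-u-K-1\ge\frac{\tau^2}8-u-K'.\qquad\blacksquare$$

The functions in (1) enter through
$$R_t(\kappa)=|\delta(v_t(\kappa))|^2+\frac{|v_t(\kappa)|^2}{tz^2}=|\kappa a_t+\nu B_tg|^2,$$
where
$$a_t=\begin{pmatrix}-(I-M_t)\mu\\ \sqrt t\,M_t\theta/z\end{pmatrix},\qquad B_t=\begin{pmatrix}M_t\\ (M_t-M_t^2)^{1/2}/z\end{pmatrix}.$$
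Let $t$ be admissible. Using $L\le z^2\le2L$, and treating $\sigma_j\ge t$ and $\sigma_j<t$ separately, we get
$$\tfrac18\mathrm{BIAS}(t)\le|a_t|^2\le2\,\mathrm{BIAS}(t),\qquad\tfrac12\mathrm{VAR}(t)\le\nu^2\|B_t\|_{\rm HS}^2\le\mathrm{VAR}(t),\qquad\|B_t\|_{\rm op}\le1.\tag{5}$$

### A.3 End of the proof of Theorem 1

**Choice of $\lambda_\star$.** Take $t=t_\star$. By (1), $d_\star/2\le q(t)\le d_\star L(t)$, and in particular $L(t)\le\log(ep)$. Assumptions 1 and 2 and $N\le p$ then show that $t$ is admissible and that $\nu\le r_\star$. Let $\rho$ be the median of $|v_t(1)|$ as a function of $g$, and set
$$\lambda_\star=\rho\,(z+K/z)/\sqrt p .$$

**The sequence model.** Suppose first that $\bar g$ satisfies $|v_t(1)|=\rho$ and that $U\in\mathcal U_t(\bar g)$. The vector $\tilde v$ of Lemma 1(a) is feasible, so $D_1(\hat v)\ge D_1(\tilde v)$. Lemma 1(b) with $u=K$ gives $|\delta(\hat v)-\delta(v_t(1))|^2\le C\Gamma$. Thus $|x_{\lambda_\star}(\bar g)|^2\le CR_t(1)$, with $R_t(1)$ evaluated at $\bar g$.

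By Gaussian isoperimetry and continuity, $g$ lies within distance $2$ of such a $\bar g$ with probability at least $0.95$. By (5) and Markov's inequality, $R_t(1)\le Cr_\star^2$ at $g$ with probability at least $0.95$. Both $x_{\lambda_\star}$ and $R_t(1)^{1/2}$ are $\nu$-Lipschitz in $g$. So for each $g$ in a set of probability at least $0.9$, we have $|x_{\lambda_\star}(g)|\le Cr_\star$ outside a set of bases of measure at most $e^{-c\sqrt{d_\star}}$.

By Fubini's theorem and Markov's inequality, the median of $|x_{\lambda_\star}(g)|$ is at most $Cr_\star$ for all $U$ outside a set of measure at most $Ce^{-c\sqrt{d_\star}}$. Fix such a $U$. Gaussian concentration gives $\mathbb E|x_{\lambda_\star}(g)|^2\le r^2$ with $r=Cr_\star$.

**Correlation with the noise.** Write $x=x_{\lambda_\star}(g)$. Then $\mu+x$ is a LASSO fit for the invertible design $\Lambda^{1/2}U$. Let $\hat S$ be its active set. The degrees-of-freedom formula [ZHT07] states that $\mathbb E\langle g,x\rangle=\nu\,\mathbb E|\hat S|$.

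Let $P_S$ project onto the span of $\mu$ and the columns indexed by $S$. Chi-square tails and a union bound give
$$\mathbb E\max_S\big(|P_Sg|^2-C(1+|S|)\log p\big)_+\le C.$$
Put $n=1+\mathbb E|\hat S|$. Since $x=P_{\hat S}x$, the Cauchy–Schwarz inequality yields
$$\nu(n-1)\le\mathbb E|\langle g,x\rangle|\le Cr\sqrt{n\log p}.$$
Hence $\nu\sqrt n\le Cr\sqrt{\log p}$, and $\nu\,\mathbb E|\langle g,x\rangle|\le Cr^2\log p\le\sigma_\xi r$ by Assumption 2. Proposition 2(1) gives the bound for the LASSO.

**Ridge regression.** Here $x(g)=\nu M_tg-(I-M_t)\mu$, so
$$\mathbb E|x(g)|^2=|(I-M_t)\mu|^2+\nu^2\operatorname{Tr}M_t^2,\qquad \nu\,\mathbb E|\langle g,x(g)\rangle|\le\nu|(I-M_t)\mu|+\nu^2q(t).\tag{6}$$
At $t=t_\star$ these are at most $Cr_\star^2$ and $Cr_\star^2\log p$. Proposition 2(1) applies again. $\blacksquare$

## Appendix B. Proof of Theorem 2

### B.1 Two resolutions

Define $A$ by $\log A=4(K+K'+11)$. Choose $t_1>t_2>t_\star$ such that
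$$q(t_2)=\varepsilon_0\,q(t_\star),\qquad q(t_1)=q(t_2)/A,$$
and write $z_i=z_{q(t_i)}$. Since $q(t_\star)\le p$, we can fix the absolute constant $\varepsilon_0$ so small that $z_2\ge\log A$ and $q(t_2)\le p/C$. Since $q(t_\star)\ge d_\star/2$, Assumption 1 makes both $t_i$ admissible. By Lemma 3,
$$\mathrm{BIAS}(t_2)\ge r_\star^2,\qquad\mathrm{VAR}(t_2)\ge\mathrm{VAR}(t_1)\ge cr_\star^2.\tag{7}$$

The hazard rate bounds (10) below give $\frac{\log A}{2z_1}\le z_1-z_2\le\frac{\log A}{z_2}$. Hence $z_1\le2z_2$ and
$$z_1-\frac{K'+1}{z_1}\ge z_2+\frac{K+10}{z_2}.$$
For $\lambda>0$ define
$$\rho_1=\frac{\sqrt p\,\lambda}{z_1-(K'+1)/z_1},\qquad\rho_2=\frac{\sqrt p\,\lambda}{z_2+K/z_2}.$$
Since $z_2^2\ge K+10$,
$$\frac{\rho_1^2}{\rho_2^2}\le\frac{\rho_1}{\rho_2}\le1-\frac5{z_2^2}.\tag{8}$$

### B.2 Stochastic argument

By (5) and (7), $\|B_{t_i}\|_{\rm HS}^2\ge cd_\star$ is large, while $\|B_{t_i}\|_{\rm op}\le1$. By Gaussian concentration, with probability at least $0.9$ we have, for $i=1,2$,
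$$|B_{t_i}g|\ge\tfrac12\|B_{t_i}\|_{\rm HS},\qquad|\langle a_{t_i},B_{t_i}g\rangle|\le\tfrac12|a_{t_i}|\,|B_{t_i}g|.$$
For such $g$ and all $\kappa\ge0$, it follows that $R_{t_i}(\kappa)\ge\frac12(\kappa^2|a_{t_i}|^2+\nu^2|B_{t_i}g|^2)$. In particular,
$$R_{t_1}(\kappa)\ge cr_\star^2,\qquad R_{t_2}(\kappa)\ge c\kappa^2r_\star^2.\tag{9}$$

### B.3 Deterministic argument

Fix $g$ satisfying (9), $U\in\mathcal U_{t_1}(g)\cap\mathcal U_{t_2}(g)$, and any $\lambda>0$. Let $\hat\delta=\delta(\hat v)=x_\lambda(g)$ and $r=|\hat\delta|$. We show that $r\ge cr_\star$.

**Case 1: $\rho_1\le|v_{t_1}(0)|$.** This case is a noise barrier in the sense of [Bel18]. Apply Lemma 1(b) at $t_1$ with $\kappa=0$, $u=-K'-1$ and $v=\hat v$. It gives $\frac12(r^2-|\delta(v_{t_1}(0))|^2)\ge\Gamma$. So $r^2\ge R_{t_1}(0)\ge cr_\star^2$.

**Case 2: $\rho_1>|v_{t_1}(0)|$.** Since $\theta\neq0$, there is $\kappa_1>0$ with $|v_{t_1}(\kappa_1)|=\rho_1$. The diagonal entries of $tM_t$ increase with $t$, so $|v_{t_2}(\kappa_1)|\le\rho_1<\rho_2$. Hence there is $\kappa_2>\kappa_1$ with $|v_{t_2}(\kappa_2)|=\rho_2$. Write
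$$v_i=v_{t_i}(\kappa_i),\qquad\delta_i=\delta(v_i),\qquad\Gamma_i=\frac{\rho_i^2}{t_iz_i^2}.$$

At the coarse resolution, Lemma 1(b) with $u=-K'-1$ gives
$$D_{\kappa_1}(v_1)-D_{\kappa_1}(\hat v)\ge\tfrac18|\hat\delta-\delta_1|^2+\Gamma_1 .$$
At the fine resolution, Lemma 1(a) provides $\tilde v$ with $\|\tilde v\|_Q\le\sqrt p\,\lambda$. Put $\tilde\delta=\delta(\tilde v)$. By (4) and (8), $D_{\kappa_2}(v_2)-D_{\kappa_2}(v_1)\ge\frac52\Gamma_2$, and therefore
$$D_{\kappa_2}(\tilde v)-D_{\kappa_2}(v_1)\ge\Gamma_2 .$$

Divide these two inequalities by $\kappa_1$ and $\kappa_2$ respectively, and add them. The terms $\langle\theta,v_1\rangle$ cancel. The coefficient of $|\delta_1|^2$ on the left is negative because $\kappa_2>\kappa_1$, so that term can be dropped:
$$\langle\theta,\tilde v-\hat v\rangle+\frac{r^2}{2\kappa_1}\ge\frac{\frac12|\tilde\delta|^2+\Gamma_2}{\kappa_2}+\frac{\frac18|\hat\delta-\delta_1|^2+\Gamma_1}{\kappa_1}.$$
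Since $\tilde v$ is feasible and $\hat v$ maximizes $D_1$, the first-order condition gives
$$\langle\theta,\tilde v-\hat v\rangle\le\langle\hat\delta,\tilde\delta-\hat\delta\rangle\le\kappa_2r^2+\frac{|\tilde\delta|^2}{4\kappa_2}.$$
We also have $|\tilde\delta|^2\ge\frac12|\delta_2|^2-\Gamma_2$ and $|\hat\delta-\delta_1|^2\ge\frac12|\delta_1|^2-r^2$. Combining these bounds with (9),
$$\Big(\kappa_2+\frac1{\kappa_1}\Big)r^2\ge\frac1{16}\Big(\frac{R_{t_2}(\kappa_2)}{\kappa_2}+\frac{R_{t_1}(\kappa_1)}{\kappa_1}\Big)\ge c\Big(\kappa_2+\frac1{\kappa_1}\Big)r_\star^2 .$$

### B.4 End of the proof of Theorem 2

For each $g$ in a set of probability at least $0.9$, we have shown that $\inf_{\lambda>0}|x_\lambda(g)|\ge cr_\star$ outside a set of bases of measure at most $2e^{-c\sqrt{d_\star}}$. By Fubini's theorem and Markov's inequality, this bound holds with $g$-probability at least $\frac12$ for all $U$ outside a set of measure at most $Ce^{-c\sqrt{d_\star}}$. Apply Proposition 2(2) with $r=c\min\{r_\star,\sigma_\xi\}$. $\blacksquare$

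## Appendix C. Technical Background

### C.1 Tools from probability

We use Gaussian isoperimetry, the Gaussian Poincaré inequality and concentration on the sphere. We also use that a $1$-Lipschitz function $Y$ of independent standard exponential variables satisfies $\mathbb P\{Y>\mathbb EY+x\}\le Ce^{-cx}$. All of these are in [Led01].

The function $\psi(u)=-\log(2\Phi_G(u))$ is convex, and
$$u\le\psi'(u)\le u+1/u\qquad(u>0).\tag{10}$$
In particular, $\log(ep/q)\le z_q^2\le2\log(ep/q)$ when $p/q$ is large.

For a bounded set $T$, let $\ell^*(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$. The next lemma is Schechtman's argument [Sch06], written for rotations.

**Lemma 2.** *Let $F\le b|\cdot|$ be a seminorm on $\mathbb R^n$, $n\ge3$, with mean $m$ on the unit sphere. Let $V$ be Haar on $O(n)$ and $X_v=F(Vv)-m|v|$. With probability at least $1-2e^{-x}$,*
$$\sup_{u,v\in T}|X_u-X_v|\le\frac{Cb}{\sqrt n}\big(\ell^*(T)+\sqrt x\operatorname{diam}T\big).$$

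*Proof.* We claim that $\|X_u-X_v\|_{\psi_2}\le Cb|u-v|/\sqrt n$.

Suppose $|u|=|v|$ and $u\ne-v$; for $u=-v$ the increment vanishes. Given $V(u+v)$, the vector $V(u-v)$ is uniform on a sphere of radius $|u-v|$ in a hyperplane. The increment is an odd $b$-Lipschitz function of this vector, so the claim follows from concentration on the sphere. If $v$ is a nonnegative multiple of $u$, concentration applies directly. In general, pass through the point $|v|u/|u|$.

The lemma now follows from the generic chaining tail bound and the majorizing measure theorem [Ver18, Sections 8.5–8.6]. $\blacksquare$

### C.2 Proof of Proposition 1

By hypothesis $q$ and $z$ are large, and $p/z^4\ge cq$. First fix one unit vector $e$. Write $h=\sqrt p\,U^\top e=\sqrt p\,\gamma/|\gamma|$ with $\gamma\sim\mathcal N(0,I_p)$ and $|\gamma|$ independent of $U$. With probability at least $1-Ce^{-cq}$,
$$\Big|\frac{\sqrt p}{|\gamma|}-1\Big|\le\frac1{z^2},\qquad\#\Big\{j:|\gamma_j|\ge z-\frac2z\Big\}\ge2q,\qquad\sum_j\Big(|\gamma_j|-\frac z2\Big)_+^2\le\frac p{64}.\tag{11}$$
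The count in the middle is binomial, with mean at least $4q$ by (10). The other two bounds follow from Gaussian concentration.

**Step 1: part (ii).** Let $F(a)$ be the average of the $\lceil q\rceil$ largest numbers $|a_j|$. It is a norm, with $F\le\|\cdot\|_\infty$ and $F\le q^{-1/2}|\cdot|$. By (11), $F(h)\ge z-3/z$.

Let $\bar z=\mathbb EF(h)$. Concentration and the preceding bound give $\bar z\ge z-C$. Conversely,
$$\mathbb EF(\gamma)\le z+\Big(\frac pq\,\mathbb E(|\gamma_1|-z)_+^2\Big)^{1/2}\le z+\frac2z,$$
and $\bar z=\sqrt p\,\mathbb EF(\gamma)/\mathbb E|\gamma|$. Thus $|\bar z-z|\le C$.

Let $X_v=F(\sqrt p\,U^\top v)-\bar z|v|$. The ellipsoid $\mathcal B=\{\|w\|_M\le1\}$ lies in the unit ball and has $\ell^*(\mathcal B)\le\sqrt q$. Apply Lemma 2 with $x=q$ to the sets $e+2^{-i}\mathcal B$, $0\le i\le\lceil\log_2z\rceil$. For $\|w\|_M\le1$ this gives
$$|X_{e+w}-X_e|\le C(\|w\|_M+1/z).$$
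Applied to $[-e,e]+\mathcal B$, Lemma 2 bounds $|X|$ by $C$ on that set. By homogeneity, the displayed inequality then holds for $\|w\|_M>1$ as well. Hence
$$\|e+w\|_Q\ge F(h)+\bar z\,(|e+w|-1)-C(\|w\|_M+1/z).$$
Part (ii) follows, because $\big||e+w|-1\big|\le\|w\|_M$. The failure probability is at most $C(\log z)e^{-cq}$.

**Step 2: part (i).** The support function of $\mathcal B\cap e^\perp$ is $F_0(a)=|\Pi M^{1/2}a|$, where $\Pi$ projects onto $(M^{1/2}e)^\perp$. It satisfies $F_0(e)=0$, $F_0\le|\cdot|$ and $\|\Pi M^{1/2}\|_{\rm HS}^2\ge q-1$.

Let $\zeta=\psi'(z)\ge z$ and $z'=z+a_0/\zeta$, where the constant $a_0$ is fixed below. We look for $w\in z^{-1}(\mathcal B\cap e^\perp)$ with $\|e+w\|_Q\le(1+z^{-2})z'$. By the minimax theorem, such a $w$ exists provided that
$$\langle h,\beta\rangle-(1+z^{-2})z'\|\beta\|_1\le\frac{\sqrt p}{z}F_0(U\beta)\qquad\text{for all unit }\beta.\tag{12}$$
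By (11), the left side is at most $2(\langle\gamma,\beta\rangle-z'\|\beta\|_1)_+$. So it suffices to consider
$$T=\{\beta:\ |\beta|=1,\ \langle\gamma,\beta\rangle\ge z'\|\beta\|_1\}.$$

We bound the width of $T$ by duality, as in [CRPW12]. The variables $W_j=\psi(|\gamma_j|)$ are independent standard exponentials. Convexity of $\psi$ gives $\zeta(|\gamma_j|-z)\le W_j-\log(p/q)$. For an independent standard Gaussian vector $\gamma'$ and any unit $\beta$, it follows that
$$\langle\gamma',\beta\rangle+\zeta\big(\langle\gamma,\beta\rangle-z'\|\beta\|_1\big)\le\Big(\sum_j\big(|\gamma'_j|+W_j-\log(p/q)-a_0\big)_+^2\Big)^{1/2}.$$
Let $Y$ be the expectation of the right side over $\gamma'$. Then $\ell^*(T\cup\{0\})\le Y$, and the left side of (12) is at most $2Y/z$.

The function $Y$ is $1$-Lipschitz in $(W_j)$. Since $\mathbb E(W_1-u)_+^2\le2e^{-u}$ for every real $u$, we have $\mathbb EY^2\le6e^{-a_0}q$. Given a small absolute constant $\varepsilon$, we can therefore fix $a_0$ so that $Y\le\varepsilon\sqrt q$ with probability at least $1-Ce^{-c\sqrt q}$.

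Let $P$ project onto $\gamma^\perp$. For $\beta\in T$, the last bound in (11) gives
$$\langle\gamma,\beta\rangle\le\frac z2\|\beta\|_1+\frac{\sqrt p}8\le\frac12\langle\gamma,\beta\rangle+\frac{\sqrt p}8 .$$
Thus $0\le\langle\gamma,\beta\rangle\le|\gamma|/2$, and $|P\beta|\ge\sqrt3/2$.

Given $\gamma$, the restriction of $U$ to $\gamma^\perp$ is a uniformly distributed isometry onto $e^\perp$, and $F_0(U\beta)=F_0(UP\beta)$. On the unit sphere of $e^\perp$, the function $\sqrt p\,F_0$ has second moment at least $q-1$ and variance at most $C$. Its mean is therefore at least $\frac34\sqrt q$. Apply Lemma 2 to $PT\cup\{0\}$ with $x=\varepsilon^2q$. For $\varepsilon$ small enough,
$$\inf_{\beta\in T}\sqrt p\,F_0(U\beta)\ge\tfrac12\sqrt q-C\varepsilon\sqrt q\ge2\varepsilon\sqrt q\ge2Y.$$
This proves (12), and hence part (i) with $w\perp e$.

**Step 3: uniformity over $E$.** With probability at least $1-Ce^{-q}$, every $d\in E$ satisfies
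$$\|d\|_Q\le C\sqrt{\log p+q}\,|d|\le Cz\sqrt q\,|d|.$$
Apply Steps 1 and 2 to a net of the unit sphere of $E$ with mesh $z^{-2}q^{-1/2}$ and at most $Cz^2\sqrt q$ points. Replacing $e$ by the nearest net point changes $\|e+w\|_Q$ and $z|e+w|$ by at most $C/z$. The vector $w$ from Step 2 satisfies $|\langle w,e\rangle|\le z^{-2}$. The total failure probability is at most $Cz^2\sqrt q\,(\log z)e^{-c\sqrt q}$. Since $q\ge C\log^2L$, this is at most $e^{-c\sqrt q}$ with a smaller $c$. $\blacksquare$

### C.3 Proof of Proposition 2

Write $\sigma=\sigma_\xi$. Let $g'\sim\mathcal N(0,I_N)$ be independent of $g$ and $\xi$, and put $S(\rho)=|\xi+\rho g'|/\sqrt N$ and $\hat\sigma=S(0)$. For compact $T$ define
$$\Phi(T)=\min_{x\in T}\Big\{\frac{|\xi-\mathbb Gx|^2}{2N}+\mathcal F(x)\Big\},\qquad\phi(T)=\min_{x\in T}\Big\{\frac12\Big(S(|x|)-\frac{\langle g,x\rangle}{\sqrt N}\Big)_+^2+\mathcal F(x)\Big\}.$$
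The convex Gaussian min-max theorem [TOH15] gives, conditionally on $\xi$ and for every real $b$,
$$\mathbb P\{\Phi(T)<b\}\le2\,\mathbb P\{\phi(T)<b\},\qquad \mathbb P\{\Phi(T)\ge b\}\le2\,\mathbb P\{\phi(T)\ge b\},\tag{13}$$
where the second inequality requires $T$ to be convex. To obtain this form, write the square as a maximum over a dual variable and restrict that variable to a ball. Then let the radius tend to infinity and the level increase to $b$.

In this proof, *likely* means with probability at least $1-Ce^{-cr^2/\nu^2}$. It is likely that $|\hat\sigma-\sigma|\le r$, and we condition on such a $\xi$. It is then likely that $|\langle\xi,g'\rangle|\le Nr$ and $N/2\le|g'|^2\le2N$. Expanding $S(\rho)^2$ gives, for $\rho\le\sigma$,
$$|S(\rho)-\hat\sigma|\le\frac{4\rho(\rho+r)}\sigma,\qquad\text{and}\qquad S(\rho)-\hat\sigma\ge\frac{\rho^2}{20\sigma}\ \text{ if }\rho\ge8r.\tag{14}$$
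By isoperimetry, $g$ is likely to lie within distance $r/\nu$ of any given set of Gaussian measure at least $\frac14$.

**Part 1.** Let $H_g(x)=\mathcal F(x)-\nu\langle g,x\rangle$ and $\Psi(g)=\min_x(H_g(x)+\frac12|x|^2)$. Since $\nabla\Psi=-\nu x(g)$, the Poincaré inequality gives $\operatorname{Var}\Psi\le\nu^2r^2\le r^4$. By Markov's inequality, the points $\bar g$ satisfying
$$|x(\bar g)|\le3r,\qquad\nu|\langle\bar g,x(\bar g)\rangle|\le4\sigma r,\qquad|\Psi(\bar g)-\mathbb E\Psi|\le3r^2$$
form a set of measure at least $\frac12$. It is likely that $|g-\bar g|\le r/\nu$ for one of them. Put $\bar x=x(\bar g)$. Since $-\bar x\in\partial H_{\bar g}(\bar x)$, we obtain, for all $x$,
$$H_g(x)\ge\mathbb E\Psi-3r^2-4r|x|,\qquad H_g(\bar x)\le\mathbb E\Psi+6r^2,\qquad\frac{|\langle g,\bar x\rangle|}{\sqrt N}\le7r.$$
For real $a$, we have $0\le\frac12a_+^2-(\sigma a-\frac12\sigma^2)\le\frac12(a-\sigma)^2$. With $b_0=\mathbb E\Psi+\sigma\hat\sigma-\sigma^2/2$, this and (14) give, for $8r\le R\le\sigma$,
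$$\phi(\{|x|\le3r\})\le b_0+Cr^2,\qquad\phi(\{|x|=R\})\ge b_0+\frac{R^2}{20}-4rR-3r^2 .$$
Take $R$ to be a large multiple of $r$, and apply (13) at a level strictly between these two bounds. It is likely that $\Phi(\{|x|\le3r\})<\Phi(\{|x|=R\})$. Convexity then forces $|\hat x|<R$.

**Part 2.** The use of isoperimetry to separate two levels is adapted from the lower bound in [LS26]. Let $\lambda>0$ and $\mathcal A=\{\bar g:\inf_{\lambda'>0}|x_{\lambda'}(\bar g)|\ge110r\}$. Taking $\lambda'$ large shows that $|\mu|\ge110r$.

Fix $\bar g\in\mathcal A$ and $|x|\le r$. Let $x^+$ be the projection of $\nu\bar g$ onto $\{x':\Omega(\mu+x')\le\Omega(\mu+x)\}$. By Lagrange duality, $x^+=x_{\lambda'}(\bar g)$ for some $\lambda'\ge0$. Hence $|x^+|\ge110r$, using continuity if $\lambda'=0$. The projection inequality gives
$$\nu\langle\bar g,x^+-x\rangle\ge\langle x^+,x^+-x\rangle\ge108\,r\,|x^+-x|.$$
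Move from $x$ a distance $r/2$ towards $x^+$, and then slightly towards $-\mu$. This produces $x'$ with
$$|x'|\le2r,\qquad\Omega(\mu+x')<\Omega(\mu+x),\qquad\nu\langle\bar g,x'-x\rangle\ge52r^2.\tag{15}$$

Put $\eta=26r^2/\sigma$ and
$$f_R(\bar g,a)=\min_{|x|\le R}\Big\{\frac12\Big(a-\frac{\langle\bar g,x\rangle}{\sqrt N}\Big)_+^2+\lambda\Omega(\mu+x)\Big\}.$$
By (15), $f_{2r}(\bar g,\hat\sigma+\eta)<f_r(\bar g,\hat\sigma-\eta)$ on $\mathcal A$. By (14), whenever $|g-\bar g|\le r/\nu$,
$$\phi(\{|x|\le r\})\ge f_r(\bar g,\hat\sigma-\eta),\qquad\phi(\{|x|\le2r\})\le f_{2r}(\bar g,\hat\sigma+\eta).$$

Let $b$ be a median of $f_r(\cdot,\hat\sigma-\eta)$ conditionally on $\mathcal A$. The two subsets of $\mathcal A$ on which this function is at least $b$ and at most $b$ each have measure at least $\frac14$. Hence it is likely that
$$\phi(\{|x|\le2r\})<b\le\phi(\{|x|\le r\}).$$
By (13) the same is likely for $\Phi$, and then no minimizer lies in $\{|x|\le r\}$.

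Finally, basis pursuit is almost surely unique and is the limit of the LASSO as $\lambda\downarrow0$. Fatou's lemma gives the case $\lambda=0$. $\blacksquare$

### C.4 Monotonicity of the bias and the variance

**Lemma 3.** *$\mathrm{BIAS}$ is continuous, positive and nondecreasing, and tends to $0$ as $t\downarrow0$. $\mathrm{VAR}$ is continuous and strictly decreasing, and tends to $0$ as $t\to\infty$. If $q(t')=\varepsilon q(t)$ with $\varepsilon\le1$, then $\mathrm{VAR}(t')\ge\varepsilon^2\,\mathrm{VAR}(t)$.*

*Proof.* We have $t\,\partial_tM_t=-(M_t-M_t^2)$. So $q$ decreases from $p$ to $0$, and $0\le tL'(t)\le1\le L(t)$. Thus $t/L(t)$ is nondecreasing, and the first two assertions follow.

Let $m_i=\operatorname{Tr}M_t^i$. By the Cauchy–Schwarz inequality,
$$t\,\partial_t\log\frac{m_2}{m_1^2}=2\Big(\frac{m_3}{m_2}-\frac{m_2}{m_1}\Big)\ge0 .$$
Hence $\operatorname{Tr}M_{t'}^2\ge\varepsilon^2\operatorname{Tr}M_t^2$. Also $L(t')=L(t)+\log(1/\varepsilon)\le L(t)/\varepsilon$, which gives the same bound for $q/L$. $\blacksquare$

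## Appendix D. Examples

**Example 1.** For $p^{-\alpha}\le t\le1$ we have $q(t)\asymp\operatorname{Tr}M_t^2\asymp t^{-1/\alpha}$, so $\mathrm{VAR}(t)\asymp t^{-1/\alpha}/N$.

Take $t_0=(\log p/N)^{\alpha/(\alpha+1)}$. Then $q(t_0)\lesssim\sqrt p$, so $L(t_0)\asymp\log p$. Both $\mathrm{VAR}(t_0)$ and $t_0/L(t_0)$ have the order (3). A single nonzero coordinate of $\theta$ gives $\mathrm{BIAS}(t_0)\gtrsim t_0/L(t_0)$. By (2), $r_\star^2$ is at least of order (3). In particular $d_\star\gtrsim(N/\log p)^{1/(\alpha+1)}$, so Assumption 1 holds, and Theorem 2 gives item 1.

If $s>1$, the inequality $\min\{\sigma_j,t^2/\sigma_j\}\le t^{\tilde s}\sigma_j^{1-\tilde s}$ gives $\mathrm{BIAS}(t)\lesssim t^{\tilde s}+t/L(t)$. At $t_0$ the second term dominates when $\log p\le N^\omega$. Moreover,
$$r_\star^2\log^2p\asymp\big((\log p)^{2\alpha+1}/N^\alpha\big)^{1/(\alpha+1)}\to0,$$
since $\omega\le\alpha/(2\alpha+1)$. Theorem 1 gives item 2.

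If $s\le1$, then $\mathrm{BIAS}(t)\le2\sum_j\theta_j^2\min\{\sigma_j,t\}\lesssim t^s$. Taking $t=N^{-\alpha/(\alpha s+1)}$ in (2) and applying Theorem 1 gives item 3.

**Example 2.** At $t=p/\sqrt N$ we have $q(t)\asymp\sqrt N$, $\operatorname{Tr}M_t^2\le m+1$ and $L(t)\asymp\log p$. Both functions in (1) are then of order $1/(\sqrt N\log p)$. By (2), so is $r_\star^2$, and both assumptions hold for large $N$. For ridge regression at this $t$, the two quantities in (6) are $O(1/N)$ and $O(N^{-1/2})$. Proposition 2(1) applies with $r$ any large constant multiple of $N^{-1/2}$.

## References

[Bel18] P. C. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[BPR07] F. Bauer, S. Pereverzev, L. Rosasco. On regularization algorithms in learning theory. *J. Complexity* 23, 2007.

[CMW23] M. Celentano, A. Montanari, Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Ann. Statist.* 51, 2023.

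[CRPW12] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

[DHL17] A. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli* 23, 2017.

[GAK20] C. Gerbelot, A. Abbara, F. Krzakala. Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices. *COLT*, 2020.

[Glu89] E. D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR-Sb.* 64, 1989.

[KP26] G. Kur, R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[LS26] G. Lecué, Z. Shang. Sharp convergence rate of the estimation error of LASSO via the Feature Space Decomposition method. arXiv:2610.30622.

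[LZL23] Y. Li, H. Zhang, Q. Lin. On the saturation effect of kernel ridge regression. *ICLR*, 2023.

[Ng04] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.

[PM24] R. Pathak, C. Ma. On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

[Sch06] G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.* 200, 2006.

[TB23] A. Tsigler, P. L. Bartlett. Benign overfitting in ridge regression. *JMLR* 24, 2023.

[TOH15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[TYR26] B. Tan, A. Yang, C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

[vdG18] S. van de Geer. On tight bounds for the Lasso. arXiv:1804.00989.

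[vdGL13] S. van de Geer, J. Lederer. The Lasso, correlated design, and improved oracle inequalities. *IMS Collections* 9, 2013.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[WDY22] G. Wang, K. Donhauser, F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. *AISTATS*, 2022.

[ZHT07] H. Zou, T. Hastie, R. Tibshirani. On the "degrees of freedom" of the lasso. *Ann. Statist.* 35, 2007.
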